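# Optimal User-Level Private Mean Estimation with Heavy Tails and Dependent Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

The optimal rate for heavy-tailed mean estimation under user-level $(\varepsilon,\delta)$-differential privacy is known when each of $n$ users holds $m$ independent samples. We ask what this independence is worth. We assume only that each user has *effective sample size* $m$: within-user averages vary no more than averages of $m$ independent draws. This covers pairwise independent samples, many time series, and heterogeneous users. We determine the minimax error up to logarithmic factors. It exceeds the independent-sample rate by one term, which is at most $G_2/\sqrt{nm\varepsilon}$ in every dimension, where $G_2^2$ bounds the variance of a sample. So at constant $\varepsilon$, dependence costs nothing. Estimators that see only user averages cannot attain this rate. We determine their minimax error too, and it can be larger by a factor $d^{1/4}$. Finally, for small $\varepsilon$, no fixed order of independence restores the independent-sample rate.

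## 1 Introduction

In *user-level private mean estimation*, each of $n$ users holds several observations in $\mathbb R^d$. The goal is to estimate the population mean $\mu$ while protecting each user's whole list. Heavy tails are modeled by the class $\mathcal P_k(G_2,G_k)$ of distributions with

$$
\mathbb E\|z-\mu\|^2\le G_2^2,\qquad \mathbb E\|z-\mu\|^k\le G_k^k,
$$

for public $k\ge2$ and $0<G_2\le G_k$. When every user has $m$ i.i.d. observations, Lowy (2026a) shows that the minimax error is, up to logarithms,

$$
\mathcal E:=\frac{G_2}{\sqrt{nm}}+\frac{G_2\sqrt d}{n\varepsilon\sqrt m}
+\min_{j\in\{2,k\}}G_j\left(\frac{\sqrt d}{nm\varepsilon}\right)^{1-1/j}. \tag{1}
$$

That proof applies the Fuk–Nagaev inequality to each user's average, so it relies on independence *within* a user. But one person's messages or medical readings are rarely independent.

Without privacy there is a classical remedy: replace the number of observations by an effective sample size (Kish, 1965). Let $\widehat P$ be the empirical distribution of one user's finite list, let $P=\mathbb E\widehat P$, and write $Pf$ for $\int f\,dP$. We say that users have **effective sample size $m$** if

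$$
\operatorname{Var}(\widehat Pf)\le \frac{\operatorname{Var}_P(f)}{m}\qquad\text{for every }f\in L^2(P). \tag{2}
$$

Users remain i.i.d., and the target is the mean of $P$. For lists of length $N$, condition (2) holds in the following cases.

- The observations are pairwise independent with law $P$, and $m\le N$.
- They are stationary with lag-$j$ maximal correlation $\rho_j$, and $m\le N/(1+2\sum_j\rho_j)$.
- Each user draws i.i.d. observations from a random personal distribution $P_u$ with $\mathbb E\chi^2(P_u\|P)\le\rho$, and $1/m\ge \rho+1/N$.

Condition (2) preserves the nonprivate error $G_2/\sqrt{nm}$. It provides no Fuk–Nagaev inequality: even for bounded observations, user averages can be heavy-tailed at the scale $1/\sqrt m$.

### 1.1 Our contributions

> **Question 1.** Does the private rate (1) survive when $m$ is only an effective sample size?

**Contribution 1: The optimal rate under dependence.** We prove that the minimax error under (2) is $\widetilde\Theta_k(\mathcal E+\mathcal D)$, where

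$$
\mathcal D:=\frac1{\sqrt{nm\varepsilon}}\min\left\{G_2,\;G_k\left(\frac{md}{n\varepsilon}\right)^{1/2-1/k}\right\}. \tag{3}
$$

Our estimator runs in polynomial time and needs only $O(\log(1/\delta)/\varepsilon)$ users. We have $\mathcal D\lesssim\mathcal E$ whenever $\varepsilon$ is constant or $n\varepsilon\le d$. In both cases the full rate (1), including its gain from higher moments, holds under (2) alone.

The estimators of Levy et al. (2021), Esfandiari et al. (2022), Zhao et al. (2024), Agarwal et al. (2025) and Lowy (2026a) begin by replacing each user with an average. Ours does not.

> **Question 2.** Are user averages still enough under dependence?

**Contribution 2: User averages lose a power of the dimension.** Among estimators that see only user averages, the minimax error is $\widetilde\Theta_k(\mathcal E+\mathcal D^{\rm avg})$, where

$$
\mathcal D^{\rm avg}:=\frac{d^{1/4}}{\sqrt{nm\varepsilon}}\min\left\{G_2,\;G_k\left(\frac{m\sqrt d}{n\varepsilon}\right)^{1/2-1/k}\right\}. \tag{4}
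$$

For example, take $n=m=d$, $k\ge3$ and $\varepsilon=G_2=G_k=1$. The optimal error is $\widetilde\Theta_k(d^{-1})$, whereas user averages allow only $\widetilde\Theta_k(d^{-3/4})$.

> **Question 3.** For small $\varepsilon$, does some fixed amount of exact independence remove the extra term?

**Contribution 3: No fixed order of independence suffices.** For $t$-wise independent signs, we prove a lower bound of order $(n\varepsilon)^{-(1-1/t)}/\sqrt m$, which is tight for even $t$. At $n\asymp\varepsilon^{-2}$, it exceeds the rate for independent signs by a factor $\varepsilon^{-1/t}$.

**Table 1.** Minimax Euclidean error at constant probability, up to logarithms, for $n\ge\widetilde\Omega(1/\varepsilon)$ and $\delta$ as in (6).

| Data within a user | Estimators | Error |
|---|---|---|
| I.i.d. (Lowy, 2026a) | All | $\mathcal E$ |
| **Effective sample size $m$** | All | $\mathcal E+\mathcal D$ |
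| **Effective sample size $m$** | User averages only | $\mathcal E+\mathcal D^{\rm avg}$ |
| **Pairwise independent**, $m\ge Cn\varepsilon$ | All | $\mathcal E+G_2/\sqrt{nm\varepsilon}$ |
| **$t$-wise independent signs**, $t$ even, $m\ge C_t(n\varepsilon)^{2/t}$ | All | $\big(n^{-1/2}+(n\varepsilon)^{-(1-1/t)}\big)/\sqrt m$ |

Full proofs are in the appendices.

### 1.2 Challenges and techniques

**Upper bound.** Group users into shells according to the distance $R$ of their average from the mean. Dropping a distant shell causes too much bias. Releasing its contribution requires noise of about $R/(n\varepsilon)$ per coordinate, which is too much in Euclidean norm. We release every shell and then remove most of that noise.

This is possible because, by the dual form of (2), a shell's contribution is a *small reweighting of individual observations*. Such reweightings form a convex body of Gaussian width about $G_2^2/(mR)$. Projecting onto this body, as in the projection mechanism of Nikolov, Talwar and Zhang (2013), would leave squared error equal to the noise level times the width. The radius cancels, leaving $G_2^2/(nm\varepsilon)$.

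The obstacle is that the body depends on the unknown distribution, so the projection must itself be private. Our main lemma shows that the reweightings we need can be spread over users so that each user contributes a *short* vector. We then replace the projection by a low-sensitivity proximal step built from users' second-moment matrices. The cost of privatizing this step is the sum of the two privacy terms in (1).

**Lower bounds.** For (3), each coordinate's sign is carried by about $1/\varepsilon$ users who repeat one value. For (4), ordinary users hold pairs $(x,-x)$, which are informative but average to zero. The bound for $t$-wise independence uses moment matching.

## 2 Preliminaries

Throughout, $m\ge1$ is an integer, $0<\varepsilon\le1$, $0<\delta<1/2$, and norms are Euclidean. Tildes hide logarithmic factors. The letters $c,C$ denote positive constants, with any dependence shown in subscripts.

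**Definition 2.1 (User-level DP).** An algorithm $A$ is user-level $(\varepsilon,\delta)$-DP if $\Pr(A(\mathsf Z)\in O)\le e^\varepsilon\Pr(A(\mathsf Z')\in O)+\delta$ for every event $O$, whenever $\mathsf Z'$ is obtained from $\mathsf Z$ by replacing one user's list.

Let $\mathcal U_m$ be the class of user laws satisfying (2) with $P\in\mathcal P_k(G_2,G_k)$. Condition (2) extends to vector-valued functions by summing over coordinates. Put

$$
\nu=n\varepsilon,\qquad B(p)=\min\{G_2p^{-1/2},G_kp^{-1/k}\},\qquad p_0=\frac{\sqrt d}{m\nu},\qquad p_1=\frac{md}{\nu}.
$$

The last term of (1) is $p_0B(p_0)$, and

$$
\mathcal D=\frac{\sqrt d}{\nu}B(p_1)=\frac{\sqrt{p_1}\,B(p_1)}{\sqrt{m\nu}}. \tag{5}
$$

Our lower bounds use the same condition on $\delta$ as Lowy (2026a):

$$
\delta\le c\min\{1/(nm),\ \varepsilon^2/d\}. \tag{6}
$$

We use two known results. The first is FriendlyCore (Tsfadia et al., 2022; Asi and Liu, 2024), in the form given by Lowy (2026a, Lemmas 3.2, 3.3 and B.2).

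**Fact 2.1 (Coarse center).** Let $s\ge C\log(e/\delta)/\varepsilon$ and

$$
\Gamma:=C\left(1+\frac{\sqrt d\,\log^{3/2}(e/\delta)}{s\varepsilon}\right).
$$

There is a polynomial-time $(\varepsilon,\delta)$-DP algorithm with the following guarantee. Given $\sigma$ and $s$ i.i.d. vectors with $\mathbb E\|Y-\mathbb EY\|^2\le\sigma^2$, it returns a point within $(\Gamma-1)\sigma$ of $\mathbb EY$ with probability at least $0.99$.

**Fact 2.2 (Lowy, 2026a, Theorems 3.1 and 3.5).** Suppose each user has $m$ i.i.d. observations from some $P\in\mathcal P_k(G_2,G_k)$.

(a) If $n\ge\widetilde\Omega_k(1/\varepsilon)$, some user-level $(\varepsilon,\delta)$-DP estimator has error $\widetilde O_k(\mathcal E)$ with probability at least $0.9$.

(b) Under (6), every such estimator has, for some $P$, error at least $c_k\mathcal E$ with probability at least $1/3$.

## 3 Mean estimation with an effective sample size

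### 3.1 Upper bound: Release by shells, then denoise

The algorithm uses the following public parameters, with $\Gamma$ from Fact 2.1:

$$
s=\lfloor n/3\rfloor,\quad J=\lceil\log_2n\rceil,\quad b_0=\Gamma B(p_0),\quad b_1=\Gamma B(p_1),\quad V=\frac{\Gamma^2p_1b_1^2}{m},\quad R_j=2^{j+1}\sqrt V,
$$

$$
L=R_0+4J\sqrt{V+\frac{4b_0^2}{m^2}},\qquad
\lambda=\frac{2(2J+1)}{s\varepsilon}\sqrt{2\log\frac{2(2J+1)}{\delta}}.
$$

Since $p_0\le p_1$, we have $b_1\le b_0$.

---

**Algorithm 1: Mean estimation with dependent samples**

1. Take disjoint groups $S_1,S_2,S_3$ of $s$ users. Apply Fact 2.1 to the user averages in $S_1$, with $\sigma=G_2/\sqrt m$, to obtain $c_1$. If $\sqrt d>\nu$, return $c_1$.

2. Define the small and intermediate parts of an observation:
$$
\ell(z)=(z-c_1)\mathbf 1\{\|z-c_1\|\le b_1\},\qquad u(z)=(z-c_1)\mathbf 1\{b_1<\|z-c_1\|\le b_0\}.
$$
Apply Fact 2.1 to $(\widehat P_iu)_{i\in S_2}$, with $\sigma^2=p_1b_1^2/m$. Project the result onto $\{\|x\|\le b_0\}$ to obtain $c_2$. Set $v(z)=u(z)-c_2$.

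3. For $i\in S_3$ and $1\le j\le J$, compute $Y_i=\widehat P_iv$ and
$$
W_{i,0}=Y_i\mathbf 1\{\|Y_i\|\le R_0\},\qquad W_{i,j}=Y_i\mathbf 1\{R_{j-1}<\|Y_i\|\le R_j\},
$$
$$
M_i=\tfrac1m\widehat P_i(vv^\top)+W_{i,0}W_{i,0}^\top.
$$

4. *Release.* With independent Gaussian noises, compute
$$
\Delta_0=\frac1s\sum_{i\in S_3}(\widehat P_i\ell+W_{i,0})+\zeta_0,\qquad \zeta_0\sim\mathcal N\big(0,\lambda^2(b_1+R_0)^2I\big),
$$
$$
\Delta_j=\frac1s\sum_{i\in S_3}W_{i,j}+\zeta_j,\qquad \zeta_j\sim\mathcal N(0,\lambda^2R_j^2I)\qquad(1\le j\le J).
$$

5. *Denoise.* For $1\le j\le J$, let
$$
\Psi_j(x)=\frac1s\sum_{i\in S_3}\min_{y}\left\{\frac{y^\top M_iy}{\lambda R_j^2}+L\|x-y\|\right\},\qquad
x_j=\arg\min_x\left\{\tfrac12\|x-\Delta_j\|^2+\Psi_j(x)\right\}.
$$
Set $\widehat\beta_j=\Delta_j-x_j+\xi_j$, with fresh $\xi_j\sim\mathcal N(0,\lambda^2L^2I)$.

6. Return $\widehat\mu=c_1+c_2+\Delta_0+\sum_{j=1}^J\widehat\beta_j$.

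---

**Theorem 3.1 (Upper bound).** If $n\ge C\log(e/\delta)/\varepsilon$, Algorithm 1 is user-level $(\varepsilon,\delta)$-DP. For every user law in $\mathcal U_m$, with probability at least $0.9$,

$$
\|\widehat\mu-\mu\|\le\widetilde O(\mathcal E+\mathcal D).
$$

**Privacy proof.** Fix $c_1,c_2$. The averages in Step 4 have sensitivities $2(b_1+R_0)/s$ and $2R_j/s$.

Each summand of $\Psi_j$ is convex and $L$-Lipschitz on every dataset. For fixed $\Delta_j$, replacing a user therefore changes a $1$-strongly convex objective by a $2L/s$-Lipschitz function. Its minimizer moves by at most $2L/s$.

Thus Steps 4 and 5 adaptively compose $2J+1$ Gaussian mechanisms, each $(\frac{\varepsilon}{2J+1},\frac{\delta}{2J+1})$-DP. Fact 2.1 protects $S_1$ and $S_2$, and the three groups are disjoint. ∎

**Utility proof sketch.** The analysis has three steps.

**Step 1: A weight on users acts as a small weight on observations.** Draw a user, then draw $z$ uniformly from that user's list. For a bounded user statistic $\omega$, define $\omega^\flat(z)=\mathbb E[\omega\mid z]$.

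**Lemma 3.2 (Dual form of (2)).** For $f\in L^2(P)$, we have $\mathbb E[\omega\,\widehat Pf]=P(\omega^\flat f)$. Under (2), $\operatorname{Var}_P(\omega^\flat)\le\operatorname{Var}(\omega)/m$.

**Step 2: Small weights can be carried by short vectors.** The obvious unbiased estimate of $P(vh)$ is $\widehat P(vh)$, but it is again heavy-tailed. We truncate it. By Lemma 3.2, the lost part is another reweighting, at most half as large, so we can repeat.

**Lemma 3.3 (Bounded representation).** Assume (2). Let $v$ be a vector-valued function with $\|v\|\le b$ and $P\|v\|^2\le mV$. Let $h$ satisfy $|h|\le1$ and $Ph^2\le1/m$. For every integer $J\ge1$, there is a weight function $H$, depending on the user, such that $g=\widehat P(vH)$ always satisfies

$$
\|g\|\le4J\sqrt{V+b^2/m^2},
$$

and

$$
\mathbb E\widehat PH^2\le4Ph^2,\qquad \mathbb E\|g\|^2\le2J^2V,\qquad\|\mathbb Eg-P(vh)\|\le2^{-J}\sqrt V.
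$$

The weights $H$ appear only in the analysis.

**Step 3: The proximal step removes the noise.**

**Lemma 3.4 (Denoising).** Let $\Psi:\mathbb R^d\to\mathbb R$ be convex, and put

$$
T(\Delta)=\Delta-\arg\min_x\{\tfrac12\|x-\Delta\|^2+\Psi(x)\}.
$$

Then $T$ is $1$-Lipschitz. If $\langle\beta,x\rangle\le\Psi(x)+E$ for all $x$, then for every $\zeta$,

$$
\|T(\beta+\zeta)-\beta\|^2\le\Psi(\zeta)+E-\langle\beta,\zeta\rangle.
$$

In Algorithm 1, the expectation of $\Psi_j(\zeta_j)$ is controlled by $\operatorname{tr}M_i$, so the dimension does not enter. Steps 1 and 2 control $E$.

**Runtime.** Step 5 is a second-order cone program. Computing $x_j$ to within $L/s$ at most doubles its sensitivity. Doubling $\xi_j$ then gives a polynomial-time algorithm with the same guarantees.

### 3.2 Matching lower bound

**Theorem 3.5 (Lower bound).** Assume (6). For every user-level $(\varepsilon,\delta)$-DP estimator, some law in $\mathcal U_m$ satisfies

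$$
\Pr\big(\|\widehat\mu-\mu\|\ge c_k(\mathcal E+\mathcal D)\big)\ge1/3.
$$

**Proof overview.** Fact 2.2 supplies $\mathcal E$. For $\mathcal D$, rare users repeat a signed coordinate vector. Ordinary users hold the same vectors with symmetric signs, often enough to ensure (2). Only the rare users reveal the signs, and a private Assouad argument applies.

## 4 Estimators based on user averages

Call an estimator *average-based* if its output distribution depends only on the $n$ user averages.

**Theorem 4.1 (Optimal rate from user averages).** If $n\ge\widetilde\Omega_k(1/\varepsilon)$, some average-based user-level $(\varepsilon,\delta)$-DP estimator has error $\widetilde O_k(\mathcal E+\mathcal D^{\rm avg})$ on $\mathcal U_m$ with probability at least $0.9$. Under (6), every such estimator has error at least $c_k(\mathcal E+\mathcal D^{\rm avg})$ with probability at least $1/3$ for some law in $\mathcal U_m$.

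**Proof overview.** By interpolation, (2) shrinks $k$th-moment norms by a factor of order $m^{-1/k}$. Applying an item-level estimator to the averages then gives the upper bound. For the lower bound, we construct users whose averages are exactly a known hard item-level instance.

## 5 Limited independence

**Theorem 5.1 ($t$-wise independent signs).** Fix an integer $t\ge2$. Suppose each user holds $m$ identically distributed, $t$-wise independent variables in $\{-1,1\}$. If $\nu\ge1$, $m\ge C_t\nu^{2/t}$ and $\delta\le\varepsilon$, then every user-level $(\varepsilon,\delta)$-DP estimator has error at least

$$
c_t\,\frac{\nu^{-(1-1/t)}}{\sqrt m}
$$

with probability at least $1/3$ for some such user law. For even $t$ and $n\ge\widetilde\Omega_t(1/\varepsilon)$, error $\widetilde O_t\big((n^{-1/2}+\nu^{-(1-1/t)})/\sqrt m\big)$ is attainable with probability at least $0.9$.

Take $t=2$ and multiply the signs by a fixed vector of length $G_2/2$. The resulting law lies in $\mathcal U_m$. Together with Fact 2.2(b), this shows that Algorithm 1 is also optimal for exactly pairwise independent data, in every dimension, when $m\ge Cn\varepsilon$.

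## 6 Conclusion

At constant $\varepsilon$, a variance condition can replace independence in user-level private heavy-tailed mean estimation, provided the estimator looks beyond user averages. For all $\varepsilon\le1$, the cost of this replacement is (3), up to logarithms.

We have not determined the rate for stochastic convex optimization under (2), which would require denoising many adaptively chosen gradients. The exact rate under $t$-wise independence also remains open for general $m$ and $d$.

**AI use statement.** This paper and its proofs were produced by an AI system.

# Appendix

## A Additional comparisons

**Dependent and heterogeneous data.** Roth and Avella-Medina (2025) study user-level means under log-Sobolev dependence conditions, and Sopa et al. (2026) treat longitudinal regression. Log-Sobolev inequalities give subgaussian averages, which (2) does not. Cummings et al. (2022) study scalar means for heterogeneous users.

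**Earlier estimators under (2).** The best guarantee we know how to derive from earlier work comes from applying Lowy (2026a), with one observation per user, to the user averages. This is the upper bound in Theorem 4.1. Theorem 3.1 improves it by up to $d^{1/4}$.

**Origins of the tools.** Denoising by projection onto a *public* body is due to Nikolov et al. (2013), and Błasiok et al. (2019) apply it at several scales. Dagan et al. (2024) exploit anisotropic covariance for subgaussian data. Step 5 combines output perturbation (Chaudhuri et al., 2011) with Lipschitz extension, a pairing also used by Lowy (2026b). Its dual chooses observation weights to match a noisy total, as in survey calibration (Deville and Särndal, 1992).

## B Proofs for Section 3

### B.1 Upper bound

We first prove the theorem from the three lemmas, and then prove the lemmas.

**Proof of Theorem 3.1.** Privacy was shown in Section 3.1. By (2), user averages have variance at most $G_2^2/m$. So with probability at least $0.99$,

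$$
\|c_1-\mu\|\le(\Gamma-1)G_2/\sqrt m.
$$

If $\sqrt d>\nu$, this is $\widetilde O(\mathcal E)$ and we are done. Otherwise $\Gamma=\widetilde O(1)$. Condition on such a $c_1$.

*Moment bounds.* We have $P\|z-c_1\|^j\le(\Gamma G_j)^j$ for $j\in\{2,k\}$. Using the $j$ that attains the minimum in $B(p)$ gives

$$
P\big(\|z-c_1\|^a\,\mathbf 1\{\|z-c_1\|>\Gamma B(p)\}\big)\le p\,(\Gamma B(p))^a\qquad(a\in\{1,2\},\ p>0). \tag{7}
$$

In particular, $P\|u\|^2\le p_1b_1^2$, so Fact 2.1 applies in Step 2. The projection there does not increase the error, because $\|Pu\|\le b_0$. With probability at least $0.99$, we therefore have $\|Pv\|\le(\Gamma-1)\sqrt{p_1b_1^2/m}$.

Condition on this event too, and drop the user index for a generic user of $S_3$. Then

$$
\|v\|\le2b_0,\qquad P\|v\|^2\le mV,\qquad\mathbb E\|Y\|^2\le V,\qquad\mathbb E\operatorname{tr}M\le2V. \tag{8}
$$

Let $\omega_j$ be the indicator of shell $j$, so that $W_j=\omega_jY$. Put $\eta_j=\mathbb E\omega_j$ and $\beta_j=\mathbb EW_j$. Markov's inequality gives $\eta_0\ge3/4$ and $\eta_j\le4^{-j}$ for $j\ge1$. The algorithm discards only observations beyond $b_0$ and vectors $Y$ beyond $R_J$. Hence (7) and (8) give

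$$
\Big\|\mu-c_1-c_2-P\ell-\sum_{j=0}^J\beta_j\Big\|\le p_0b_0+V/R_J. \tag{9}
$$

*Representing one shell.* Fix $j\ge1$. Put $r=\eta_j/\eta_0\le1/3$ and $w=\omega_j-r\omega_0$. Then

$$
\mathbb Ew=0,\qquad |w|\le1,\qquad \mathbb Ew^2=\eta_j(1+r)\le\tfrac43\eta_j.
$$

By Lemma 3.2, the function $h=w^\flat$ satisfies $|h|\le1$ and $mPh^2\le\frac43\eta_j\le1$, and

$$
\beta_j=P(vh)+r\,\mathbb EW_0.
$$

Take $H,g$ from Lemma 3.3 with $b=2b_0$, and set $g'=g+rW_0$. Then

$$
\|g'\|\le L,\qquad \|\mathbb Eg'-\beta_j\|\le2^{-J}\sqrt V,\qquad (\mathbb E\|g'\|^2)^{1/2}\le(\sqrt2J+1)\sqrt V.
$$

The average $\bar g$ of $g'$ over the independent users in $S_3$ thus satisfies

$$
\mathbb E\|\bar g-\beta_j\|\le4J\sqrt{V/s}. \tag{10}
$$

Let $A=m\widehat PH^2+r^2$. Then $\mathbb EA\le(\frac{16}3+\frac49)\eta_j\le6\cdot4^{-j}$. Cauchy–Schwarz gives $\langle g',y\rangle\le\sqrt{A\,y^\top My}$ for every $y$. So for all $x,y$,

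$$
\langle g',x\rangle\le\frac{y^\top My}{\lambda R_j^2}+\frac{\lambda R_j^2}4A+L\|x-y\|.
$$

Minimize over $y$ and average over users. This gives $\langle\bar g,x\rangle\le\Psi_j(x)+E$ for all $x$, where

$$
E=\frac{\lambda R_j^2}{4s}\sum_{i\in S_3}A_i,\qquad \mathbb EE\le6\lambda V.
$$

*Denoising one shell.* The noise $\zeta_j$ is independent of the data, so $\mathbb E\langle\bar g,\zeta_j\rangle=0$. Taking $y=x$ in the definition of $\Psi_j$ gives

$$
\mathbb E\Psi_j(\zeta_j)\le\lambda\,\mathbb E\operatorname{tr}M\le2\lambda V.
$$

Let $T$ be the map of Lemma 3.4 for $\Psi_j$. That lemma yields

$$
\mathbb E\|T(\bar g+\zeta_j)-\bar g\|^2\le8\lambda V.
$$

Write $\overline W_j=\Delta_j-\zeta_j$, so that $\widehat\beta_j=T(\overline W_j+\zeta_j)+\xi_j$. Since $T$ is $1$-Lipschitz,

$$
\|\widehat\beta_j-\beta_j\|\le\|T(\bar g+\zeta_j)-\bar g\|+\|\overline W_j-\beta_j\|+2\|\bar g-\beta_j\|+\|\xi_j\|.
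$$

By (8) and (10),

$$
\mathbb E\|\widehat\beta_j-\beta_j\|\le\sqrt{8\lambda V}+9J\sqrt{V/s}+\lambda L\sqrt d. \tag{11}
$$

*Adding the errors.* By (2) and (8),

$$
\mathbb E\|\Delta_0-P\ell-\beta_0\|\le\frac{\Gamma G_2}{\sqrt{ms}}+\sqrt{V/s}+\lambda(b_1+R_0)\sqrt d. \tag{12}
$$

We have $\lambda=\widetilde O(1/\nu)$, and (5) gives $V=\Gamma^4\nu\mathcal D^2$. Therefore $\sqrt{\lambda V}$, $\sqrt{V/s}$, $V/R_J$ and $\lambda b_1\sqrt d$ are all $\widetilde O(\mathcal D)$.

Since $pB(p)^2\le G_2^2$, we also have $V\le\Gamma^4G_2^2/m$. Hence

$$
\lambda R_0\sqrt d\le\lambda L\sqrt d=\widetilde O\left(\frac{G_2\sqrt d}{\nu\sqrt m}+p_0B(p_0)\right)=\widetilde O(\mathcal E).
$$

Summing (9), (12) and the $J$ bounds (11) shows that the conditional expected error is $\widetilde O(\mathcal E+\mathcal D)$. Markov's inequality and the two centering events give success probability at least $0.9$. ∎

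**Proof of Lemma 3.2.** Both sides of the identity equal $\mathbb E[\omega f(z)]$. Taking $f=\omega^\flat$ and applying (2),

$$
\operatorname{Var}_P(\omega^\flat)=\operatorname{Cov}(\omega,\widehat P\omega^\flat)\le\sqrt{\operatorname{Var}(\omega)\operatorname{Var}_P(\omega^\flat)/m}.
$$

Rearranging proves the claim. ∎

**Proof of Lemma 3.3.** Put $L_0=4\sqrt{V+b^2/m^2}$ and $h_0=h$. Define recursively

$$
g_t=\widehat P(vh_t),\qquad\chi_t=\mathbf 1\{\|g_t\|>L_0\},\qquad h_{t+1}=h_t\,\chi_t^\flat.
$$

Each $h_t$ is a deterministic function with $|h_t|\le1$. Let $a_t=\sqrt{mPh_t^2}$, so that $a_0\le1$. Cauchy–Schwarz gives $\|P(vh_t)\|\le a_t\sqrt V$. By (2),

$$
\mathbb E\|g_t\|^2\le\frac{P(\|v\|^2h_t^2)}m+Va_t^2\le\left(\frac{b^2}{m^2}+V\right)a_t^2. \tag{13}
$$

Thus $\alpha_t:=\mathbb E\chi_t\le a_t^2/16$.

Write $h_{t+1}=\alpha_th_t+h_t(\chi_t^\flat-\alpha_t)$. Lemma 3.2 gives $P(\chi_t^\flat-\alpha_t)^2\le\alpha_t/m$. So if $a_t\le1$, then

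$$
a_{t+1}\le\alpha_ta_t+\sqrt{\alpha_t}\le\left(\tfrac1{16}+\tfrac14\right)a_t\le a_t/2.
$$

By induction, $a_t\le2^{-t}a_0$.

Set $H=\sum_{t<J}(1-\chi_t)h_t$. Then $g=\sum_{t<J}(1-\chi_t)g_t$, which has norm at most $JL_0$. Minkowski's inequality gives

$$
\mathbb E\widehat PH^2\le P\Big(\sum_t|h_t|\Big)^2\le4Ph^2.
$$

The middle expression in (13) is at most $2V$, so $\mathbb E\|g\|^2\le2J^2V$.

Finally, Lemma 3.2 gives $\mathbb E[\chi_tg_t]=P(vh_{t+1})$. The expectation of $g$ therefore telescopes to $P(vh_0)-P(vh_J)$, and $\|P(vh_J)\|\le2^{-J}\sqrt V$. ∎

**Proof of Lemma 3.4.** By Moreau's decomposition, $T$ is the proximal map of the convex conjugate of $\Psi$, so it is $1$-Lipschitz.

Let $x$ be the minimizer at $\Delta=\beta+\zeta$, and let $\tau=\Delta-x=T(\Delta)$. Then $\tau\in\partial\Psi(x)$ and $\tau-\beta=\zeta-x$. Therefore

$$
\|\tau-\beta\|^2=\langle\tau,\zeta-x\rangle+\langle\beta,x\rangle-\langle\beta,\zeta\rangle
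\le\Psi(\zeta)-\Psi(x)+\langle\beta,x\rangle-\langle\beta,\zeta\rangle.
$$

The hypothesis bounds $\langle\beta,x\rangle-\Psi(x)$ by $E$. ∎

### B.2 Matching lower bound

We use the private Assouad method of Acharya et al. (2021), with coordinate outliers as in Kamath et al. (2022). The following coupling bound is standard.

**Lemma B.1.** Suppose $\delta\le\varepsilon$ and two user laws are within total variation distance $1/(20\nu)$. Then the output laws of any user-level $(\varepsilon,\delta)$-DP algorithm on $n$ users are within total variation distance $1/10$.

*Proof.* On neighboring inputs, the output laws are within $1-e^{-\varepsilon}+\delta\le2\varepsilon$. Change the users' laws one at a time, using an optimal coupling. Each of the $n$ steps costs at most $2\varepsilon/(20\nu)$. ∎

**Proof of Theorem 3.5.** Users with $m$ i.i.d. observations belong to $\mathcal U_m$, so Fact 2.2(b) gives the term $\mathcal E$. If $\nu<1$, then $\mathcal D\le\mathcal E$. It remains to prove a lower bound of order $\mathcal D$ when $\nu\ge1$.

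*Construction.* Set

$$
r=\max\{1,\min\{d,\lfloor\nu/m\rfloor\}\},\qquad p=\min\{1,mr/\nu\},\qquad\gamma=\min\{1,\sqrt{\nu/m}\},
$$

and let $\kappa=1/(20\nu)$ and $b=B(p)/4$. Checking the cases $\nu\ge m$ and $\nu<m$ separately gives

$$
\gamma^2r/p=\nu/m,\qquad r\kappa\le p/20.
$$

Let $P_0$ put mass $1-p$ at zero and mass $p/(2r)$ at each of $\pm be_1,\dots,\pm be_r$. Fix $\theta\in\{-1,1\}^r$. For each $l\le r$, with probability $\kappa$, a user has personal distribution

$$
(1-\gamma)P_0+\gamma\,\delta_{\theta_lbe_l}.
$$

With the remaining probability $1-r\kappa$, the personal distribution is $P_0$. The user draws $2m$ i.i.d. observations from it.

*Membership in $\mathcal U_m$.* By the law of total variance,

$$
\operatorname{Var}(\widehat Pf)\le\frac{\operatorname{Var}_Pf}{2m}+\kappa\gamma^2\sum_{l\le r}\big(f(\theta_lbe_l)-P_0f\big)^2
\le\frac{\operatorname{Var}_Pf}{2m}+\frac{\operatorname{Var}_{P_0}f}{10m}.
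$$

Since $P\ge\frac{19}{20}P_0$ as measures, $\operatorname{Var}_{P_0}f\le\frac{20}{19}\operatorname{Var}_Pf$. This proves (2). Also $P(z\ne0)\le2p$, so for $j\in\{2,k\}$,

$$
(P\|z-\mu\|^j)^{1/j}\le2b(2p)^{1/j}\le G_j. \tag{14}
$$

*Error.* The mean is $\kappa\gamma b\sum_l\theta_le_l$. Flipping one $\theta_l$ changes the user law by at most $\kappa$ in total variation. For uniform $\theta$, Lemma B.1 shows that the sign of $\widehat\mu_l$ differs from $\theta_l$ with probability at least $0.45$.

The fraction of wrong signs lies in $[0,1]$, so it is at least $1/8$ with probability at least $(0.45-1/8)/(7/8)>1/3$. The same holds for some fixed $\theta$. On this event,

$$
\|\widehat\mu-\mu\|\ge\kappa\gamma b\sqrt{r/8}\ge c\,\frac{\sqrt p\,B(p)}{\sqrt{m\nu}}.
$$

If $p_1\le1$, then $p=p_1$ and the right side is $c\mathcal D$ by (5). Otherwise $1/2\le p\le1$ and $B(p)\ge G_2$. The right side is then at least $cG_2/\sqrt{2m\nu}\ge c\mathcal D/\sqrt2$. ∎

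## C Proofs for Section 4

Put $q=\sqrt d/\nu$, so that $\mathcal D^{\rm avg}=qB(mq)$. The next statement is established in the proof of Lemma B.10 of Lowy (2026a), using the fingerprinting bound of Kamath et al. (2019).

**Fact C.1.** There are absolute constants $C$ and $0<c_0\le1/10$ with the following property. Suppose $C\le\sqrt d/\varepsilon\le n$, $\delta\le1/(10^5n)$ and $a>0$. Consider $n$ i.i.d. copies of $aUX$, where $U\sim\operatorname{Bernoulli}(c_0q)$ is independent of $X\in\{-1,1\}^d$. For every item-level $(\varepsilon,\delta)$-DP mean estimator, some law of $X$ forces error at least $c_0qa\sqrt d/100$ with probability at least $1/3$.

**Proof of Theorem 4.1.**

*Upper bound.* The linear map $f\mapsto\widehat Pf-Pf$ has norm at most $m^{-1/2}$ on $L^2$ and at most $2$ on $L^\infty$. By the Riesz–Thorin theorem, its norm on $L^k$ is at most $2m^{-1/k}$.

Apply this to $f(z)=\langle y,z-\mu\rangle$, take $k$th powers, and average over a standard Gaussian vector $y$. We obtain

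$$
(\mathbb E\|\widehat Pz-\mu\|^k)^{1/k}\le2G_km^{-1/k}.
$$

So the law of a user average lies in $\mathcal P_k(G_2/\sqrt m,\,2G_km^{-1/k})$. Fact 2.2(a), with one observation per user, gives error

$$
\widetilde O_k\left(\frac{G_2}{\sqrt{nm}}+\frac{G_2q}{\sqrt m}+qB(mq)\right)\le\widetilde O_k(\mathcal E+\mathcal D^{\rm avg}).
$$

*Lower bound.* Fact 2.2(b) gives $\mathcal E$. If $q>1$ or $\sqrt d/\varepsilon<C$, then $\mathcal D^{\rm avg}\le G_2\sqrt{q/m}\lesssim\mathcal E$. Otherwise set

$$
p=\min\{1,mq\},\qquad\gamma=1/\lceil\sqrt{mq}\,\rceil,\qquad b=B(p)/4.
$$

Then $q\le p$ and $\gamma^2q/p\le1/m$.

Take $U,X$ as in Fact C.1, and let $\xi=bX/\sqrt d$. Let $P_0$ be the mixture of $\delta_0$ and the laws of $\xi$ and $-\xi$, with weights $1-p$, $p/2$ and $p/2$.

Independently of $U$ and $X$, draw $2m$ i.i.d. points from $P_0$. Let $\widehat P_0$ be the empirical distribution of these points together with their negatives. Since $P_0$ is symmetric,

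$$
\mathbb E\widehat P_0=P_0,\qquad \operatorname{Var}(\widehat P_0f)\le\operatorname{Var}_{P_0}(f)/(2m).
$$

Give the user the empirical distribution

$$
\widehat P=(1-\gamma U)\widehat P_0+\gamma U\delta_\xi,
$$

which is realized by a list of length $4m/\gamma$.

The law of $\xi$ is at most $(2/p)P_0$. By independence,

$$
\operatorname{Var}(\widehat Pf)\le\mathbb E(\widehat Pf-P_0f)^2\le\left(\frac1{2m}+\frac{2c_0q\gamma^2}p\right)\operatorname{Var}_{P_0}f\le\frac{0.7}m\operatorname{Var}_{P_0}f.
$$

Since $P\ge0.9P_0$, condition (2) holds. Also $P(z\ne0)\le2p$, so (14) holds and the user law is in $\mathcal U_m$.

The user's average is exactly $\gamma U\xi$. Every vector is the average of some list, so an average-based user-level DP estimator is item-level DP as a function of the averages. Fact C.1 with $a=\gamma b/\sqrt d$ forces error at least $cq\gamma B(p)$.

If $mq\le1$, this equals $cqB(mq)$. If $mq>1$, it is at least $cqG_2/(2\sqrt{mq})=cqB(mq)/2$. ∎

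## D Proofs for Section 5

The link between $t$-wise independent signs and the moment problem is classical; see Benjamini et al. (2012).

**Proof of Theorem 5.1.**

*Reduction to moments.* Let $\mathsf b_\alpha$ be the law of $x=m^{-1/2}\sum_az_a$ for independent signs of mean $\alpha/\sqrt m$, where $0\le\alpha\le1$. Any law on the same lattice defines exchangeable signs: draw $x$, then arrange the signs uniformly.

Given $x$, the expected product of $i$ distinct signs is a polynomial of degree $i$ in $x$. So if the law matches $\mathsf b_\alpha$ in moments up to order $t$, the signs are $t$-wise independent with mean $\alpha/\sqrt m$.

We have $\chi^2(\mathsf b_\alpha\|\mathsf b_0)=(1+\alpha^2/m)^m-1\le2\alpha^2$, and the moments of $\mathsf b_0$ up to order $2t$ are $O_t(1)$. By Cauchy–Schwarz, the moments of $\mathsf b_\alpha-\mathsf b_0$ up to order $t$ are $O_t(\alpha)$.

*Moving the difference to rare users.* Put $K=\nu^{1/t}\ge1$. Since $m\ge C_tK^2$, there are lattice points $x_0,\dots,x_t$ with $|x_i-iK|\le K/4$. Let $\ell_i$ be their Lagrange polynomials. The coefficient of $x^j$ in $\ell_i$ is $O_t(K^{-j})$.

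The signed measure

$$
\sigma=\sum_{i=0}^t(\mathsf b_\alpha-\mathsf b_0)(\ell_i)\,\delta_{x_i}
$$

matches $\mathsf b_\alpha-\mathsf b_0$ in moments of orders $0,\dots,t$. The constant terms of the $\ell_i$ contribute nothing, so the positive and negative parts $\sigma^\pm$ have mass $O_t(\alpha/K)$. Hence the moments of $\sigma^-$ up to order $t$ are $O_t(\alpha K^{t-1})$.

*Restoring positivity.* By the central limit theorem, the matrix

$$
\big(\mathsf b_0(x^{i+j}\mathbf 1\{|x|\le1\})\big)_{0\le i,j\le t}
$$

converges to a positive definite matrix. Its inverse is therefore $O_t(1)$ for $m\ge C_t$. So there is a polynomial $g$ of degree at most $t$ such that $g\mathbf 1_{[-1,1]}\mathsf b_0$ matches $\sigma^-$ in moments of orders $0,\dots,t$, and

$$
\sup_{|x|\le1}|g(x)|=O_t(\alpha K^{t-1}).
$$

Choose $\alpha=c_tK^{1-t}$ with $c_t$ small. Then $\rho=(1-g\mathbf 1_{[-1,1]})\mathsf b_0$ is nonnegative. The measures $\rho+\sigma^-$ and $\rho+\sigma^+$ are probability laws that match $\mathsf b_0$ and $\mathsf b_\alpha$, respectively, up to order $t$.

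Their total variation distance is $O_t(\alpha/K)$, which is at most $1/(20\nu)$ for small $c_t$. The corresponding means differ by $\alpha/\sqrt m$. By Lemma B.1, one of the two laws forces error at least $\alpha/(2\sqrt m)$ with probability at least $0.45$. This is the claimed lower bound.

*Upper bound.* For even $t$, the second and $t$th central moments of a user average are the same as for independent signs. The law of the average therefore lies in $\mathcal P_t(1/\sqrt m,\,C_t/\sqrt m)$. Apply Fact 2.2(a) with $d=1$, $k=t$ and one observation per user. ∎
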